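# Sequence Reconstruction for Deletion, Insertion and Edit Channels: Distance-Sum Conditions and Order-Optimal Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *sequence reconstruction problem*, a codeword of length $n$ must be recovered from $m$ reads, each having at most $t$ errors. Wang, Yaakobi and Zhang showed that, for substitutions, a large sum of pairwise distances among the reads certifies unique reconstruction, and they asked for conditions for deletions and insertions. We determine the redundancy that such a certificate costs, up to constant factors, over every fixed alphabet. Suppose that the reads, which may repeat, have average pairwise distance at least $2t-k$, where $2\le k\le cn$, and that one code must serve every $t\le n$. For deletions only, or insertions only, the optimal redundancy is $\Theta(k\log(n/k))$ when $m\ge C\log(2+k/\log n)$. When deletions, insertions and substitutions occur together, it is $\Theta(k\log^2(n/k))$ when $m\ge C\log n$, while any fixed number of reads forces linear redundancy. Here $c$ and $C$ depend only on the alphabet size. The codes are obtained by existence arguments. For deletions only or insertions only, we also give a decoder that runs in polynomial time for fixed $k$.

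## I. Introduction

A codeword $x$ of length $n$ is sent through $m$ channels, each of which makes at most $t$ errors. The receiver has to recover $x$ from the $m$ outputs, called *reads*. This is Levenshtein's sequence reconstruction problem [1], [2]. Its main current application is DNA storage, where each strand is sequenced many times and the errors are a mixture of deletions, insertions and substitutions.

Most work on the problem counts the distinct reads that force uniqueness. For a fixed number $t$ of deletions or insertions, this number has order $n^{t-1}$ [2]. For a code correcting $\ell-1$ of these errors, it can still have order $n^{t-\ell}$ [3]–[5].

Wang, Yaakobi and Zhang [6] proposed to look at the distances between the reads instead. For a sufficiently long binary code of Hamming distance $2\ell$, they proved that $m$ reads with substitution errors determine the codeword when the sum of their pairwise distances exceeds
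$$m(m-1)(t-\ell)+2\ell\lfloor m/2\rfloor\lceil m/2\rceil. \tag{1}$$
For $m\ge3$, the average distance may thus fall short of its maximum $2t$ by an amount proportional to $\ell$. The receiver can check this condition, and the code pays only for the shortfall, however large $t$ is. Deletion and insertion channels were left open in [6].

In this paper we treat the deletion channel, the insertion channel, and the edit channel, which makes all three kinds of errors. The alphabet is fixed, the errors are adversarial, and reads may repeat. We ask for one code which, for every $t\le n$, guarantees unique reconstruction from any $m$ reads of average distance at least $2t-k$. Our contributions are as follows, with constants $c,C$ depending on the alphabet size.

- For the deletion channel and the insertion channel, the optimal redundancy is $\Theta(k\log(n/k))$ when $2\le k\le cn$ and $m\ge C\log(2+k/\log n)$. For fixed $k$, a constant number of such reads and $O(\log n)$ redundant bits therefore suffice, whatever the number of deletions.
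- For the edit channel, the optimal redundancy is $\Theta(k\log^2(n/k))$ when $2\le k\le cn$ and $m\ge C\log n$. Mixing the error types thus costs a logarithmic factor. With $o(\log n)$ reads the redundancy is $n^{1-o(1)}$, even for $k=0$.
- Without coding, the threshold (1) with $\ell=1$ holds for the deletion and insertion channels, and it is sharp for $n\ge40mt$. Its extension to codes fails for deletions: no lower bound on the minimum distance guarantees uniqueness at shortfall $80m+2$.
- For the deletion and insertion channels, with $m$ and $k$ as in the first item, there are codes of redundancy $O(k\log n)$ that can be decoded in time $m\,n^{O(k)}$.

The main difficulty is that there are no common coordinates. Each read induces its own alignment between two candidate words, and these alignments can be far apart. We show that, for typical candidates, most of them come together outside $O(k)$ places. With one type of error they then stay together until many reads err at the same position. With mixed errors, different reads can place the same change at different positions of a long run, and this produces the second logarithm.

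Several lines of work are related. Reconstruction codes [7]–[9] trade redundancy against the number of distinct reads, for one or two errors. Distinct error patterns are considered in [10]. The closest result for synchronization errors is due to Chakraborty, Das and Krauthgamer [11]: at small error rates, an approximate median of three random traces of a random word is close to that word. That paper, like coded trace reconstruction [12], [13], assumes random errors. We also borrow several tools: majority alignment [14], the absence of large self-matchings as in synchronization strings [15], the duality argument for maximal functions [16], and syndrome compression [17]. Our lower bound for the edit channel builds on the observation of Andoni et al. [18] that the edit metric contains large complete bipartite graphs $K_{2,s}$.

Section II states the main theorem and proves the basic results. Section III proves the main theorem, and Section IV gives the decoder. Section V discusses minimum distance and sharpness, and Section VI lists open problems. The probabilistic lemmas are proved in the Appendix.

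## II. Preliminaries and Basic Results

Let $[a,b]=\{a,\dots,b\}$, $[n]=[1,n]$ and $N(p,R)=[p-R,p+R]$. The alphabet is $\Sigma=\{0,\dots,q-1\}$, with $q\ge2$ fixed. Implied constants depend only on $q$, and logarithms are binary. The word $x_{[a,b]}=x_a\cdots x_b$ is a *factor* of $x$. A word is *poor* if some letter of $\Sigma$ does not occur in it.

For $x\in\Sigma^n$, let $B_t(x)$ be the set of outputs of the channel under consideration with at most $t$ errors. We always assume $t\le n$. For the deletion and insertion channels, $d(z,z')$ is the least number of deletions and insertions that turn $z$ into $z'$. For the edit channel, substitutions are also allowed in $d$. In all cases, two words of $B_t(x)$ are at distance at most $2t$.

**Definition 1.** Given $t$, reads $z_1,\dots,z_m$, where $m\ge2$ and repetitions are allowed, are *$k$-spread* if
$$\sum_{i<j}d(z_i,z_j)\ge\binom m2(2t-k).$$
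A code $\mathcal C\subseteq\Sigma^n$ is an *$(m,k)$-code* if, for every $t\le n$ and all distinct $x,y\in\mathcal C$, the set $B_t(x)\cap B_t(y)$ contains no $k$-spread family of $m$ reads. Let $\rho(n,m,k)$ be the least redundancy $n\log q-\log|\mathcal C|$ of such a code. A subscript indicates the channel.

**Problem 1.** Determine $\rho(n,m,k)$ for the deletion, insertion and edit channels.

**Theorem 1.** *There are constants $c,C>0$, depending only on $q$, such that the following hold.*

*(a) If $2\le k\le cn$ and $m\ge C\log(2+k/\log n)$, then $\rho_{\rm del}(n,m,k)$ and $\rho_{\rm ins}(n,m,k)$ are $\Theta(k\log(n/k))$.*

*(b) If $2\le k\le cn$ and $m\ge C\log n$, then $\rho_{\rm edit}(n,m,k)=\Theta(k\log^2(n/k))$.*

*(c) For all $m\ge2$ and $k\ge0$, we have $\rho_{\rm edit}(n,m,k)\ge\lfloor n/b\rfloor q^{-b}$, where $b=12m+4$.*

By (c), the order $\log n$ of the number of reads in (b) cannot be lowered when $k\le n^{1-\gamma}$ for a fixed $\gamma>0$. The next lemma, proved in the Appendix, shows that the shortfall $k$ is usually much smaller than $t$ when $t=o(n/\log n)$.

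**Lemma 1.** *For all but a fraction $1/n$ of the words $x\in\Sigma^n$, the following holds. Suppose that each read independently chooses a uniform $t$-subset of $[n]$ and has one error at each chosen position. Then, with probability at least $0.99$, the reads are $O(t^2\log n/n)$-spread.*

We now attach the errors of a read to positions of $x$. A *parsing* of $z$ along $x$ writes $z$ as $\varphi(1)\cdots\varphi(n)$ followed by a *tail*. The letters of the tail, one each, are called $\varphi(n+1),\varphi(n+2),\dots$. All other $\varphi(p)$ are empty, and $x_p$ is the empty word for $p\notin[n]$.

We call the integer $p$ a *site*, $\varphi(p)$ its *piece*, and $\varphi(p)\varphi(p+1)\cdots$ the *unread suffix* at $p$. A site is *clean* if $\varphi(p)=x_p$, and *dirty* otherwise. The *cost* of the parsing is $\sum_p d(x_p,\varphi(p))$. For $z\in B_t(x)$ we always use the following parsing.

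- *Deletion channel:* $\varphi(p)=x_p$ if the unread suffix begins with $x_p$. Otherwise $\varphi(p)$ is empty.
- *Insertion channel:* $\varphi(p)$ is the shortest prefix of the unread suffix that ends with $x_p$.
- *Edit channel:* among the parsings of least cost, take the one with lexicographically least $(|\varphi(1)|,\dots,|\varphi(n)|)$.

The first two rules are *greedy*: for $p\in[n]$, the piece depends only on $x_p$ and the unread suffix.

**Lemma 2.** *These parsings have cost at most $t$, so all nonempty pieces have sites in $[2n]$. For $p\in[n]$, the letter $x_p$ can occur in $\varphi(p)$ only as its last letter. Hence every piece is a concatenation of two poor words.*

*Proof.* This is clear for the greedy rules. For the edit channel, an optimal alignment gives a parsing of cost at most $t$. Suppose that $\varphi(p)=\alpha x_p\beta$ with $\beta$ nonempty, and move $\beta$ to the front of the next piece, or of the tail. The cost at $p$ falls by $|\beta|$ and the remaining cost rises by at most $|\beta|$. This contradicts the choice of the parsing. ∎

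The following inequality takes the place of the double counting in [6].

**Lemma 3.** *Let $z_1,\dots,z_m\in B_t(x)$ be $k$-spread, and let $c_p$ be the number of reads that are dirty at $p$. Then*
$$\sum_{p:\,c_p\ge2q}c_p^2\le2qkm^2 .$$

*Proof.* Divide the dirty pieces at $p$ into at most $q$ types. For deletions there is one type. For insertions the type is the first letter. For edits the type records whether $p\in[n]$ and the piece ends with $x_p$.

Two pieces of the same type, with costs $a,b\ge1$, are at distance at most $a+b-1$. Indeed, their distance is at most $a+b-2$ for deletions or insertions, and at most $\max(a,b)$ for edits, by Lemma 2. Comparing $z_i$ and $z_j$ piece by piece, we see that $2t-d(z_i,z_j)$ is at least the number of sites where they have dirty pieces of the same type.

If $c_p\ge2q$, then at least $(c_p^2/q-c_p)/2\ge c_p^2/(4q)$ pairs have the same type at $p$. The total over all $p$ is at most $k\binom m2$. ∎

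Greedy parsings already settle the uncoded case.

**Theorem 2.** *For the deletion channel or the insertion channel, let $t\ge1$ and*
$$\sum_{i<j}d(z_i,z_j)>m(m-1)(t-1)+2\lfloor m/2\rfloor\lceil m/2\rceil .$$
*Then at most one $x\in\Sigma^n$ has all the reads in $B_t(x)$. The bound is sharp for $n\ge40mt$.*

*Proof.* Suppose that $x\ne y$ both qualify, and let $p$ be the first position where they differ. Each read has the same unread suffix at $p$ along $x$ and along $y$. For deletions, one of its two pieces at $p$ is empty. For insertions, one of them contains both $x_p$ and $y_p$.

Put the read in the first group if this happens along $x$, and in the second group otherwise. Comparing piece by piece shows that two reads of the same group are at distance at most $2t-2$. At most $\lfloor m/2\rfloor\lceil m/2\rceil$ pairs meet both groups, which contradicts the hypothesis. Sharpness is proved in Section V. ∎

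## III. Theoretical Analysis of the Value $\rho(n,m,k)$

Subsections A–C prove the upper bounds, for all $1\le k\le n/2$. Subsection D proves the lower bounds.

### A. Typical words and calm sites

Let $L=\lceil C_0\log(n/k)\rceil$. The constants $\varepsilon\le1/160$ and $C_0\ge1/\varepsilon$ are fixed by Lemma 4, and $C$ is chosen after them. Note that $\varepsilon L\ge1$.

**Definition 2.** A site $p\in[2n]$ is *regular* for $x$ if, for every integer $W\ge L$, the following hold in $I=N(p,8W)\cap[n]$.

- **(R1)** Any family of at most $40\varepsilon W$ disjoint subintervals of $I$, on each of which $x$ is poor, covers fewer than $W/20$ positions.
- **(R2)** Let $P\subseteq I$, and let $f:P\to I$ be strictly increasing, with $f(u)\ne u$ and $x_{f(u)}=x_u$ for all $u\in P$. If $P$ splits into at most $40\varepsilon W$ intervals on each of which $f$ is a translation, then $|P|<W/20$.

The word $x$ is *typical* if at most $k$ sites of $[2n]$ are not regular.

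**Lemma 4.** *The constants $\varepsilon$ and $C_0$ can be chosen so that at least half of the words of $\Sigma^n$ are typical.*

The proof is in the Appendix. Until the end of the proof of Theorem 3, fix typical words $x,y$ and $k$-spread reads $z_1,\dots,z_m\in B_t(x)\cap B_t(y)$, with $m$ as in Theorem 1(a) or (b). Put $\Delta=\lceil20000qk\rceil$ for the deletion and insertion channels, and $\Delta=n$ for the edit channel.

By taking $C$ large, we may assume that $m$ exceeds any given constant multiple of $\log(2+\Delta/L)$. To see this in case (a), note that $L=\Omega(\log n)$ if $k\le\sqrt n$, and that $\log(2+k/\log n)=\Omega(\log n)$ otherwise. For the edit channel we may also assume $m\ge500qL$.

**Definition 3.** A read is *sparse* at a site $p$ of $x$ if it is clean at $p$ and has at most $\varepsilon R$ dirty sites in $N(p,R)$ for every $R\in[L,8(\Delta+L)]$. A site $p\in[2n]$ is *calm* if it is regular and at least $0.99m$ reads are sparse at it. The same terms apply to $y$.

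**Lemma 5.** *For each of $x$ and $y$, all but $O(k)$ sites of $[2n]$ are calm.*

*Proof.* Consider $x$, and let $G\subseteq[2n]$ consist of the sites where more than $m/100$ reads are not sparse. It suffices to show $|G|=O(k)$.

Split the dirty sites of read $i$ into the set $A_i$ of those $u$ with $c_u\ge2q$ and the set $A_i'$ of the others. If read $i$ is not sparse at $p$, then $A=A_i$ or $A=A_i'$ satisfies
$$p\in A\quad\text{or}\quad|A\cap N(p,R)|>\varepsilon R/2\ \text{ for some }R\in[L,8(\Delta+L)]. \tag{2}$$
Fix $p$. For every $R_0\ge1$ we have $\sum_i|A_i'\cap N(p,2R_0)|\le10qR_0$. So at most $20q/\varepsilon$ of the sets $A_i'$ satisfy the inequality in (2) with $R\in[R_0,2R_0]$. Also, fewer than $2q$ of them contain $p$. Summing over $R_0=L,2L,4L,\dots$, we find that (2) holds for $O(\log(2+\Delta/L))\le m/200$ of the sets $A_i'$.

Call an interval $I$ *$i$-dense* if $|A_i\cap I|\ge\varepsilon|I|/6$. It follows that every $p\in G$ lies in an $i$-dense interval for at least $m/200$ indices $i$.

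Every finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence the function $M(u)=\max_{I\ni u}|G\cap I|/|I|$ satisfies $|\{M>\lambda\}|\le2|G|/\lambda$, and
$$\sum_uM(u)^2=\int_0^12\lambda\,|\{M>\lambda\}|\,d\lambda\le4|G| .$$
For an $i$-dense interval $I$,
$$|G\cap I|\le|I|\min_{u\in I}M(u)\le\frac6\varepsilon\sum_{u\in A_i\cap I}M(u).$$
Sum this over a subfamily of the $i$-dense intervals chosen as above, and then over $i$. The Cauchy–Schwarz inequality and Lemma 3 give
$$\frac m{200}|G|\le\frac{12}\varepsilon\sum_{u:\,c_u\ge2q}c_uM(u)\le\frac{24}\varepsilon\,m\sqrt{2qk|G|}.$$
Thus $|G|=O(k)$. ∎

### B. Aligning two candidates

We mark sites of $y$ with a prime. If read $i$ is clean at $p'\in[n]$, the piece of $p'$ is a single letter of $z_i$. Let $g_i(p')$ be the site of $x$ whose piece contains this letter. If that site is also clean, we call $(g_i(p'),p')$ an *$i$-match*. The $i$-matches form a strictly increasing partial bijection between equal letters of $x$ and $y$.

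**Lemma 6.**

*(i) Suppose that read $i$ is sparse at a regular site $p'$ and clean at a site $p''\in[p'+L,n]$ of $y$. Then $g_i(p'')-g_i(p')\ge\varepsilon L$.*

*(ii) For every $p'\in[n]$, at most $m/50$ of the reads clean at $p'$ have $|g_i(p')-p'|\ge2\Delta$.*

*Proof.* (i) Otherwise the pieces of the sites $[p'+1,p'+L]$ of $y$ lie within at most $2\varepsilon L$ pieces along $x$, and hence within at most $4\varepsilon L$ poor words. Cut these words at the dirty sites of $y$. We obtain at most $5\varepsilon L$ poor factors of $y$ that cover at least $(1-\varepsilon)L$ positions of $[p'+1,p'+L]$. This contradicts (R1) with $W=L$.

(ii) There is nothing to prove for the edit channel. For the other channels, consider separately the reads with $g_i(p')\ge p'+2\Delta$ and those with $g_i(p')\le p'-2\Delta$. Split each read at the piece of $p'$.

For deletions, the reads of the two groups are subsequences of
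$$y_{[1,p']}\,x_{[p'+\Delta+1,n]}\qquad\text{and}\qquad x_{[1,p'-\Delta]}\,y_{[p'+1,n]},$$
respectively. These words have length $n-\Delta$. For insertions, the reads are supersequences of
$$x_{[1,p'+\Delta-1]}\,y_{[p',n]}\qquad\text{and}\qquad y_{[1,p'-1]}\,x_{[p'-\Delta,n]},$$
which have length $n+\Delta$, provided that $p'+\Delta\le n$ in the first case.

In all these cases, two reads of one group are at distance at most $2t-2\Delta$. A group of size $r$ therefore satisfies $2\Delta\binom r2\le k\binom m2$, so $r\le m/100$.

In the remaining case $p'+\Delta>n$, and all $r$ reads of the first group are dirty at the sites $n+1,\dots,n+\Delta$ of $x$. Lemma 3 gives $r<2q$ or $\Delta r^2\le2qkm^2$. Again $r\le m/100$. ∎

The next lemma says that two sparse reads induce almost the same alignment.

**Lemma 7.** *Let $p$ be regular for $x$ and let $p'\in[n]$ be regular for $y$. Let $J\subseteq[n]$ be an interval containing $p'$, of length $W\in[L,\Delta+L]$. Suppose that reads $i$ and $j$, possibly equal, are sparse at both $p$ and $p'$, and that $g_i(p'),g_j(p')\in N(p,6W)$. Then at least $3W/4$ pairs $(u,u')$ with $u'\in J$ are both $i$-matches and $j$-matches. Moreover, $|g_i(p')-g_j(p')|\le4W$.*

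*Proof.* Put $g=g_i(p')$ and $I=N(g,2W)\subseteq N(p,8W)$. Read $i$ has at most $8\varepsilon W$ dirty sites in $I$ along $x$, and at most $8\varepsilon W$ in $J$ along $y$. Let $X$ and $Y$ be the parts of $z_i$ formed by the pieces of $I$ and of $J$, respectively. Both contain the piece of $p'$. Call a letter of $z_i$ *$x$-clean* or *$x$-dirty* according to its site in $x$, and similarly for $y$.

The $x$-dirty letters of $X$ form at most $16\varepsilon W$ poor words. The clean sites of $J$ form at most $8\varepsilon W+1$ intervals. Hence the letters of $X\cap Y$ that are $y$-clean and $x$-dirty form at most $24\varepsilon W$ poor factors of $y$. By (R1), there are fewer than $W/20$ such letters. In the same way, fewer than $W/20$ letters of $X\cap Y$ are $x$-clean and $y$-dirty. So $X\cap Y$ has at most $1.05W$ letters that are $x$-clean.

We claim that $Y\subseteq X$. Otherwise $Y$ extends beyond $X$ on one side, and so contains the pieces of the $2W$ sites of $I$ on that side of $g$. These sites lie between two nonempty pieces, so the clean ones among them belong to $[n]$. This gives at least $(2-8\varepsilon)W$ letters of $X\cap Y$ that are $x$-clean, a contradiction.

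Consequently, all but $8\varepsilon W+W/20\le W/10$ positions of $J$ are $i$-matched, and their partners lie in $I$. Let $(u,u')$ be an $i$-match with $u',u'+1\in J$. Then $(u+1,u'+1)$ is also an $i$-match, unless $u'+1$ is dirty or $u+1$ is a dirty site of $I$. So the matched positions of $J$ split into at most $16\varepsilon W+1$ intervals on which $g_i$ is a translation.

The same holds for read $j$. Thus at least $0.8W$ positions of $J$ are matched by both reads, and they split into at most $32\varepsilon W+1\le40\varepsilon W$ intervals on which both $g_i$ and $g_j$ are translations. On the intervals where the translations differ, apply (R2) to $f=g_j\circ g_i^{-1}$. These intervals cover fewer than $W/20$ positions, which leaves at least $3W/4$ common matches.

Finally, the first coordinate of a common match is within $2W$ of both $g_i(p')$ and $g_j(p')$. ∎

A *grid point* is a multiple $p'$ of $L$ in $[n]$, and its *block* is $[p'-L+1,p']$. A grid point $p'$ is *anchored* if it is calm for $y$ and there are a calm site $p$ of $x$ and a set $U$ of at least $0.96m$ reads with the following property: every $i\in U$ is sparse at $p$ and at $p'$, and $|g_i(p')-p|<5L$.

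**Lemma 8.** *All but $O(k)$ grid points are anchored.*

*Proof.* By Lemma 5 it suffices to consider calm grid points $p'$. Let $V$ be the set of reads that are sparse at $p'$ and satisfy $|g_i(p')-p'|<2\Delta$. Lemma 6(ii) gives $|V|\ge0.97m$. Order $V$ by the value of $g_i(p')$, and discard the first and the last $\lceil m/10\rceil$ reads. At least $m/2$ *central* reads remain.

Suppose that $p=g_h(p')$ is calm for some central read $h$. Let $U$ consist of the reads of $V$ that are sparse at $p$. Then $|U|\ge0.96m$, and $U$ meets both discarded groups. So for every $i\in U$ there is $j\in U$ such that $p$ lies weakly between $g_i(p')$ and $g_j(p')$.

Put $D=|g_i(p')-g_j(p')|$, so that $D<\min(4\Delta,2n)$. If $D\ge5L$, then $W=\lfloor D/5\rfloor$ satisfies $L\le W\le\min(\Delta,n)$ and $D\le6W$. Lemma 7 gives $D\le4W$, which is impossible. Hence $|g_i(p')-p|\le D<5L$, and $p'$ is anchored.

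Thus, at a calm grid point $p'$ that is not anchored, at least $m/2$ reads $h$ are sparse and have $g_h(p')$ not calm. For a fixed read, these values are distinct by Lemma 6(i). By Lemma 5, each read is therefore counted $O(k)$ times, and there are $O(k)$ such grid points. ∎

### C. The upper bounds

Say that $y$ is *$K$-close* to $x$ if $y$ is a concatenation of at most $K$ words, each of which either has length at most $L$ or is copied from a factor of $x$. The starting positions in $x$ of the copied factors are required to increase strictly.

**Theorem 3.** *Let $1\le k\le n/2$, and let $m$ satisfy the bound of Theorem 1(a) or (b), according to the channel. Suppose that $x$ and $y$ are typical and that $B_t(x)\cap B_t(y)$ contains a $k$-spread family of $m$ reads. Then $y$ is $O(k)$-close to $x$ for the deletion and insertion channels, and $O(kL)$-close to $x$ for the edit channel.*

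*Proof.* A *majority match* is a pair that is an $i$-match for more than $m/2$ reads. Any two majority matches share a read, so they form a strictly increasing partial bijection.

*Deletions or insertions.* Let $p'$ be anchored, and apply Lemma 7 to its block with $W=L$. A fixed read of $U$ has at most $L$ matches in the block, and shares at least $3L/4$ of them with each read of $U$. By averaging, some match $(u,u')$ in the block is shared by at least $0.72m$ reads.

Let $h\ge1$ be the length of the longest common prefix of $x_{[u,n]}$ and $y_{[u',n]}$, and put $(v,v')=(u+h,u'+h)$. Since the parsings are greedy, each of these reads has the same unread suffix at $v$ along $x$ as at $v'$ along $y$. Let $T$ be the set of values $v'$ obtained from all anchored grid points.

We claim that $|T|=O(k)$. By Lemma 5, it suffices to count the calm values $v'\le n$. For such a value, at least $0.71m$ of the reads above are clean at $v'$, so their unread suffix begins with $y_{v'}$. Either $v\le n$ and $x_v\ne y_{v'}$, or $v=n+1$. In both cases these reads are dirty at $v$, so $v$ is not calm.

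Two different such values $v'$ cannot have the same $v$. Indeed, a read belonging to both sets of $0.71m$ reads would have the same unread suffix at both values, although its piece at the smaller value is nonempty. The claim now follows from Lemma 5 for $x$.

Cut $[n]$ before every element of $T$ and after every grid point that is not anchored. By Lemma 8, this produces $O(k)$ intervals. An interval of length greater than $2L$ contains, among its first $2L-1$ positions, the block of an anchored grid point. The common factor starting at the corresponding match $(u,u')$ extends at least to the end of the interval, because $v'\in T$. So on each interval, $y$ consists of at most $2L$ letters, possibly followed by a factor of $x$ that starts at a majority match. Thus $y$ is $O(k)$-close to $x$.

*Edits.* Call a site $s$, of $x$ or of $y$, *noisy* if at least $m/5$ reads have a dirty site in $N(s,12L)$. Then $\sum_{u\in N(s,12L)}c_u\ge m/5$, where $c_u$ refers to the word in question. The sites with $c_u<2q$ contribute at most $50qL\le m/10$. By Cauchy–Schwarz,
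$$\sum_{u\in N(s,12L):\,c_u\ge2q}c_u^2\ge\frac{m^2}{2500L}.$$
If a set of sites has mutual distances at least $\varepsilon L$, their neighborhoods $N(s,12L)$ cover each site $O(1)$ times. By Lemma 3, such a set contains $O(kL)$ noisy sites.

Discard the grid points that are not anchored or are noisy for $y$. Also discard each anchored $p'$ for which at least $m/5$ reads have a dirty site of $x$ in $N(p,7L)$. In the last case, $g_i(p')$ is noisy for every $i\in U$. By Lemma 6(i), a fixed read is counted $O(kL)$ times in this way, and $|U|\ge0.96m$. So $O(kL)$ grid points are discarded in total.

At a remaining grid point, at least $0.56m$ reads of $U$ are clean throughout $N(p',12L)$ along $y$ and throughout $N(p,7L)$ along $x$. Each of them matches all of $[p'-L,p']\cap[n]$ by one translation. By Lemma 7 these translations coincide, so the pairs are majority matches.

The intervals of two consecutive remaining grid points overlap, so their translations also coincide. Hence the blocks of a maximal sequence of consecutive remaining grid points form one factor of $x$. The rest of $y$ consists of $O(kL)$ words of length at most $L$. Thus $y$ is $O(kL)$-close to $x$. ∎

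*Proof of the upper bounds in Theorem 1.* A word that is $K$-close to $x$ is determined by its cut points, the kind of each part, the set of starting positions in $x$, and at most $KL$ letters. For $K\ge k$, the number of such words is at most
$$\Big(\sum_{j\le K}\binom nj\Big)^22^Kq^{KL}=2^{O(KL)}.$$
Join two distinct typical words if, for some $t\le n$, their balls share a $k$-spread family of $m$ reads. By Theorem 3, this graph has maximum degree $2^{O(kL)}$ for deletions or insertions, and $2^{O(kL^2)}$ for edits. It has at least $q^n/2$ vertices. A maximal independent set is therefore an $(m,k)$-code of redundancy $O(kL)$ or $O(kL^2)$, respectively. ∎

### D. The lower bounds

For (a), take $t=\lfloor k/2\rfloor$. Then $m$ copies of one read are $k$-spread, so the balls $B_t(x)$ around the codewords are disjoint. Two words of length $n$ with a common supersequence of length $n+t$ have a common subsequence of length $n-t$. So, for both channels, distinct codewords have no common supersequence of length $n+t$. Every word has $\sum_{j\le t}\binom{n+t}j(q-1)^j$ such supersequences [2]. Hence, for $c$ small enough,
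$$\rho\ge\log\binom{n+t}t-t\log q\ge t\log\frac n{qt}=\Omega(k\log(n/k)).$$

For the edit channel, let $s\ge1$, $a=6s$ and $b=12s+4$. Define two words of length $b$,
$$X_0=1\,0^{a+1}\,1\,0^a\,1,\qquad X_1=1\,0^a\,1\,0^{a+1}\,1,$$
and $s$ further words
$$Z_i=1\,0^i\,1\,0^{a-i}\,1\,0^i\,1\,0^{a-i}\,1,\qquad i\in[2s+1,3s].$$
Each $Z_i$ arises from $X_0$, and also from $X_1$, by one substitution and one insertion.

Cut every word of $\Sigma^n$ into $\lfloor n/b\rfloor$ segments of length $b$ and a remainder. A segment is *free* if it equals $X_0$ or $X_1$. Two words are *equivalent* if they differ only by exchanging $X_0$ and $X_1$ in free segments. A class with $\nu$ free segments is a copy of $\{0,1\}^\nu$.

**Lemma 9.** *Let $x$ and $y$ be equivalent and differ in $h\ge1$ segments, and put $t=2h$. For the edit channel, $B_t(x)\cap B_t(y)$ contains $s$ words at pairwise distance $2t$.*

*Proof.* Let $w_i$ be obtained by writing $Z_i$ in each of the $h$ segments. Then $w_i\in B_t(x)\cap B_t(y)$. Fix $i\ne j$. Let $\psi$ equal $1/2$ at $i$ and $a-i$, equal $-1/2$ at $j$ and $a-j$, and vanish elsewhere. Its support lies in $[2s+1,4s-1]$.

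The nonzero letters of a word $w$ separate it into runs of zeros, possibly empty. Let $F(w)$ be the sum of $\psi(r)$ over their lengths $r$. An edit that alters this list of lengths does one of three things. It changes one length, or replaces $r$ by $r',r''$ with $r'+r''\in\{r-1,r\}$, or does the reverse. The numbers $r,r',r''$ cannot all lie in the support of $\psi$. So an edit changes $F$ by at most $1$, and
$$d(w_i,w_j)\ge F(w_i)-F(w_j)=4h=2t. \qquad ∎$$

*Proof of Theorem 1(c).* Take $s=m$. By Lemma 9, an $(m,k)$-code has at most one word in each class. For a uniform word, $\nu$ is binomial with parameters $\lfloor n/b\rfloor$ and $2q^{-b}$. Therefore
$$|\mathcal C|/q^n\le\mathbb E\,2^{-\nu}=(1-q^{-b})^{\lfloor n/b\rfloor},$$
and the bound follows. ∎

*Proof of the lower bound in Theorem 1(b).* Distribute $m$ reads as evenly as possible among the $s$ words of Lemma 9. Each read equals at most $\lceil m/s\rceil-1\le(m-1)/s$ others, so the reads are $(4h/s)$-spread. An $(m,k)$-code therefore meets each class in a binary code of minimum Hamming distance greater than $ks/4$. Its Hamming balls of radius $r=\lfloor ks/8\rfloor$ are disjoint.

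Take $s=\lfloor\frac1{64}\log_q(n/k)\rfloor$. If $c$ is small enough, then $r=\Theta(k\log(n/k))$ and $q^b\le(n/k)^{1/4}$. Moreover, the mean $\mu$ of $\nu$ satisfies
$$\mu\ge\frac kb\,(n/k)^{3/4}\ge2r\,(n/k)^{1/2}.$$
If $\nu\ge\mu/2$, a Hamming ball of radius $r$ has at least $(\nu/r)^r\ge(n/k)^{r/2}$ points. The Chernoff bound gives $\Pr[\nu<\mu/2]\le e^{-\mu/8}\le(n/k)^{-r/2}$. Hence $|\mathcal C|/q^n\le2(n/k)^{-r/2}$, and the redundancy is $\Omega(k\log^2(n/k))$. ∎

**Remark 1.** The lower bounds in (a) and (b) use only $t=\lfloor k/2\rfloor$ and $t=O(k\log(n/k))$, respectively. Allowing all larger $t\le n$ thus changes the optimal redundancy by at most a constant factor.

## IV. A Reconstruction Algorithm

**Theorem 4.** *Consider the deletion channel or the insertion channel, with $1\le k\le n/2$ and $m\ge C\log(2+k/\log n)$. There is an $(m,k)$-code of redundancy $O(k\log n)$, specified by two integers of $O(k\log n)$ bits, for which Algorithm 1 recovers the codeword from any $k$-spread family of $m$ reads in time $m\,n^{O(k)}$.*

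**Algorithm 1.** For every set $E\subseteq[n]$ with $|E|\le8qk$, and every assignment of letters to $E$, do the following.

1. For $p=1,\dots,n$, choose $w_p$ and then remove its greedy piece from each read. If $p\in E$, let $w_p$ be the assigned letter. Otherwise let $w_p$ be the letter with which more than half of the unread suffixes begin. Abandon the trial if a step is impossible.
2. Output $w$ if it is a codeword and is a common supersequence of the reads (for deletions) or a common subsequence of them (for insertions).

*Proof of Theorem 4.* We define the code by syndrome compression [17]. Let $K=O(k)$ be the bound in Theorem 3, and regard words as integers in base $q$. Let $\pi(x)$ be the least prime dividing none of the numbers $x-y$, where $y\ne x$ is $K$-close to $x$. There are $n^{O(k)}$ such numbers, each with at most $n\log q$ prime factors. So $\pi(x)\le n^{O(k)}$.

Let $\mathcal C$ consist of the typical words having the most frequent value of the pair $(\pi(x),\,x\bmod\pi(x))$. Its redundancy is $O(k\log n)$, and it is an $(m,k)$-code by Theorem 3.

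The pair can be computed in time $n^{O(k)}$. Typicality can be tested in polynomial time. Indeed, only $W\le20n$ matters, and the largest sets in (R1) and (R2) are found by dynamic programming over the current positions and the number of intervals used.

By Lemma 3, the transmitted word $x$ has at most $8qk$ sites at which at least half of the reads are dirty. At every other site $p\in[n]$, more than half of the unread suffixes begin with $x_p$. Hence some trial produces $x$. Any word that passes step 2 is a codeword whose ball $B_t$ contains all the reads, so it equals $x$. ∎

## V. Further Discussions on Minimum Distance and Sharpness

For substitutions, threshold (1) shows that a large minimum distance is enough to tolerate a large shortfall. We now show that this fails for deletions, and we complete the proof of Theorem 2.

Let $\langle r_1,\dots,r_h\rangle$ be the binary word that starts with $0$ and whose maximal alternating factors have lengths $r_1,\dots,r_h$. A deletion does one of three things:

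- it splits $r$ into $r',r''$ with $r'+r''=r-1$;
- it merges $r',r''$ into $r'+r''-1$;
- it shortens the first or the last factor by one.

An insertion does the reverse. Let $|\psi|\le1/2$, with support $S$ satisfying $\max S<2\min S-1$. As in Lemma 9, a deletion or insertion changes $F=\sum_j\psi(r_j)$ by at most $1$. Thus, for binary words,
$$d(z,z')\ge F(z)-F(z'). \tag{3}$$
Put $a=40m$ and $u_i=16m+2i$ for $i\in[m]$.

**Theorem 5.** *For the deletion channel, all $m\ge2$ and all $\ell\ge2$, there are $t$ and words $x,y$ of equal length with $d(x,y)\ge2\ell-2$, such that $B_t(x)\cap B_t(y)$ contains $m$ distinct reads that are $(80m+2)$-spread.*

*Proof.* Let
$$x=\langle a,\dots,a,\,a+1\rangle,\qquad y=\langle a,\,a+1,\,a-1,\,a+1,\dots,a-1,\,a+1,\,a\rangle,$$
each with $2\ell+1$ entries. Let the list of $z_i$ consist of $\ell$ copies of
$$u_i,\quad a-1-u_i,\quad u_i+1,\quad a-2-u_i .$$
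We obtain $z_i$ from $x$ by splitting each entry $a$ and removing the last factor. We obtain it from $y$ by splitting each inner entry and shortening the outer ones. The first entry loses an even number of letters, so the word still starts with $0$. Both processes use $t=2\ell+a+1$ deletions.

Apply (3) with $\psi=1/2$ on the entries of $z_i$ and $\psi=-1/2$ on those of $z_j$. This gives $d(z_i,z_j)\ge4\ell=2t-80m-2$. With $\psi(a)=1/2$ and $\psi(a\pm1)=-1/2$, it gives $d(x,y)\ge2\ell-2$. ∎

*Proof of sharpness in Theorem 2.* Let $y=\langle a,\dots,a\rangle$ have $t$ entries. Let $x$ arise from it by replacing the first entry with $15m,\,2,\,25m-2$.

For deletions, $\lfloor m/2\rfloor$ reads begin with the entries $15m,\,25m-1$, and the others begin with $15m+1,\,25m-2$. Read $i$ continues with $t-1$ copies of $u_i,\,a-1-u_i$. For insertions, use the beginnings $15m,\,25m+1$ and $15m+3,\,25m-2$, and continue with $t-1$ copies of $u_i,\,a+1-u_i$.

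All these reads lie in $B_t(x)\cap B_t(y)$. For two reads, apply (3) with $\psi=1/2$ on the entries occurring only in the first and $\psi=-1/2$ on those occurring only in the second. The distance is at least $2t-2$ within a group and at least $2t$ between the groups. So the bound is attained for $n=40mt$. For larger $n$, append a common suffix to all the words. ∎

## VI. Conclusion

We have shown that the sum of pairwise distances certifies unique reconstruction under deletions, insertions and general edits, with suitable codes whose redundancy does not depend on the number of errors. For fixed alphabets and in the ranges of Theorem 1, the optimal redundancy has order $k\log(n/k)$ for deletions alone or insertions alone, and $k\log^2(n/k)$ for the edit channel. The following problems remain open.

- Find efficient encoders, and decoders polynomial in both $n$ and $k$. For the edit channel we have no polynomial-time decoder even for fixed $k$.
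- Determine $\rho_{\rm del}$ and $\rho_{\rm ins}$ for fewer reads, starting with $m=3$.
- Decide whether $O(\log(n/k))$ reads suffice in Theorem 1(b) when $k=n^{1-o(1)}$.
- Determine the leading constants for fixed $k$.

## Appendix: The Probabilistic Arguments

*Proof of Lemma 4.* Let $x$ be uniform, and fix $p$ and $W$. The interval $I$ has at most $17W$ elements. So it has at most $2^{\eta W}$ subsets of size at most $40\varepsilon W$, where $\eta\to0$ as $\varepsilon\to0$.

A family in (R1) is specified by its left endpoints, its right endpoints, and a missing letter for each interval. Hence (R1) fails with probability at most $2^{2\eta W}q^{40\varepsilon W}(1-1/q)^{W/20}$.

A map in (R2) is specified by the endpoints of its intervals and the left endpoints of their images. An increasing map without fixed points has no cycles, so its $|P|$ equalities hold with probability $q^{-|P|}$. Hence (R2) fails with probability at most $2^{3\eta W}q^{-W/20}$.

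For small $\varepsilon$, both bounds are at most $2^{-\beta W}$, with $\beta=\beta(q)>0$. Sum over $W\ge L$ and $p\in[2n]$. Since $n/k\ge2$, for large $C_0$ the expected number of sites that are not regular is
$$O(n2^{-\beta L})\le k^2/n\le k/2 .$$
Markov's inequality completes the proof. ∎

*Proof of Lemma 1.* Take $k=1$ in the preceding estimate, so that $L=\lceil C_0\log n\rceil$. For all but a fraction $1/n$ of the words $x$, every site is regular. Fix such a word and two reads. It suffices to bound their distance with substitutions allowed.

Call one of their $2t$ errors *isolated* if no other lies within distance $L$. The number $B$ of remaining errors has expectation $O(t^2L/n)$. Undo these $B$ errors, obtaining words $z$ and $z'$. The isolated errors define a path $P$ of cost $2t-B$ in the alignment grid of $z$ and $z'$. We claim that $P$ is optimal.

Otherwise some path $Q$ is cheaper than $P$ between two consecutive common vertices. The two subpaths share no edge. Let $r$ be the cost of $P$ there. Then $r\ge2$, since words that differ by one edit are unequal.

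On this part, $P$ matches the two copies of $W\ge(r-1)L$ letters of $x$, which lie in an interval of length at most $W+r$. For all but $2r$ of these letters, $Q$ matches the copy in $z$ to an equal letter that is the copy in $z'$ of a different one of them. This defines an increasing map without fixed points. Its domain splits into at most $3r$ intervals on which it is a translation, because each break comes from an edit of $Q$, or from an edit of $P$ in the domain or the image. As $r\le2W/L$, this contradicts (R2).

So $d(z,z')=2t-B$, and the original reads are at distance at least $2t-2B$. The average of the nonnegative numbers $2t-d(z_i,z_j)$ therefore has expectation $O(t^2\log n/n)$. Markov's inequality gives the lemma. ∎
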